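# A SHORT PROOF OF THE OPTIMAL PARTITION PERTURBATION THEOREM, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenberg's Optimal Partition Perturbation Theorem describes the optimal partition and optimal value of a solvable linear program after a small change of its right-hand sides and costs, in a direction that keeps it solvable. One clause, which identifies the new partition when both change, is false as printed. We correct that clause and give a short proof of the whole corrected theorem, under the original hypotheses. The proof uses one basis and the fact that a nonnegative affine function with a zero inside an interval vanishes identically. The same argument gives the Optimal Partition Range Theorem.

**Key words.** Linear programming, sensitivity analysis, parametric programming, optimal partition, degeneracy.

## 1. Introduction.

Let $A$ be an $m\times n$ matrix, and associate with the *rim data* $r=(b,c)$ the dual linear programs

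$$P:\ \mathrm{Min}\{cx : x\ge 0,\ Ax\ge b\}\qquad D:\ \mathrm{Max}\{\pi b:\pi\ge0,\ \pi A\le c\}.$$

We assume that both are feasible. We also fix a direction $h=(\delta b,\delta c)$ that is *admissible*, meaning that both are feasible at $r+\theta h$ for some $\theta>0$. Nothing is assumed about rank, nondegeneracy or boundedness of the optimality regions.

The main theorem of Greenberg [8, Theorem 3.6] addresses three questions for small $\theta>0$:

- Which partition is optimal when only $b$, or only $c$, moves?
- Which partition is optimal when they move together?
- What is the optimal value in each case?

His proof, following Jansen, Roos and Terlaky [10], dualizes a *differential linear program*, assembles a strictly complementary solution of the perturbed problem, and checks its feasibility and supports block by block. Further arguments treat the simultaneous change and the optimal value.

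We give $b$ and $c$ separate parameters, observe that one basis is optimal on a whole square of parameter values, and read off the optimality regions on that square. Two edges of the square answer the first question, its interior answers the second, and the basic solution answers the third. No differential program is dualized, and no strictly complementary solution is constructed.

The answer to the second question in [8] cannot be proved as printed, because it fails for a program with one row and two columns. It becomes true when each differential program is formed *after* the other half of the rim has moved, which is the two-step motion that Greenberg describes in a note inside his proof. We prove this corrected clause and all the other assertions. We also show how to obtain the new partition from the data at $r$ without choosing a step size. Our comparison is with the manuscript [8], and we make no claim about the wording of the later article [9].

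The ingredients have a history. On the diagonal of the square, Lemma 3.1 is the existence of a compatible basis [7], which we prove by the usual finiteness argument. Separate parameters, and the rectangular shape of the regions of constant partition, are studied by Ghaffari-Hadigheh, Ghaffari-Hadigheh and Terlaky [4]; see also the decoupling principle in [8]. With one parameter fixed, Lemma 3.2 is the linear case of the perturbation results of Mangasarian and Meyer [11], and similar reasoning is used for linearity intervals in [1, 2, 13]. The first-order term of the value goes back to Mills [12]. Ghaffari Hadigheh, Romanko and Terlaky [5] compute neighboring partitions under simultaneous change, by way of convex quadratic programming. Our contribution is the short derivation, together with the correction.

Section 2 fixes notation and states the two classical facts that we use. Section 3 contains the proof and the counterexample. Section 4 deduces the comparison with basic ranges.

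## 2. Terms and Concepts.

Write $s=Ax-b$ for the surplus and $d=c-\pi A$ for the reduced cost. The support of a nonnegative vector is $\sigma(v)=\{k:v_k>0\}$, and $\sim$ denotes the complement of an index set. We have $cx-\pi b=dx+\pi s$, and a feasible pair is optimal exactly when it is *complementary*, that is, when $dx=\pi s=0$.

A *basis* is a choice of $m$ independent columns of $[A\ \ {-\mathrm{Id}}]$. Its primal solution is determined by setting the nonbasic components of $(x,s)$ to zero. Its dual solution is determined by setting $d_j=0$ for each basic $x_j$ and $\pi_i=0$ for each basic $s_i$. The primal solution is a linear function of $b$ alone, the dual solution is a linear function of $c$ alone, and the two are always complementary. The basis is *optimal* if both are feasible.

When $P$ and $D$ are feasible, the following hold.

**(A)** There is an optimal basis. (This is finite termination of the simplex method [3, Chapters 3–4].)

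**(B)** Some optimal pair is *strictly complementary*: $\sigma(x)={\sim}\sigma(d)$ and $\sigma(\pi)={\sim}\sigma(s)$ (Goldman and Tucker [6]).

Fact (B) serves only to define the partition. An optimal $x$ is *interior* if $\sigma(x)$ and $\sigma(s)$ contain the corresponding supports of every optimal solution. Interior dual solutions are defined likewise, using $\sigma(\pi)$ and $\sigma(d)$. By (B) and complementarity, any interior $x$ and $\pi$ give the same sets

$$J=\sigma(x)={\sim}\sigma(d),\qquad I=\sigma(\pi)={\sim}\sigma(s).\tag{2.1}$$

These *active columns* and *active rows* constitute the *optimal partition*. Thus, **either optimality region alone determines the partition**. With $B=A_{IJ}$ denoting the *active submatrix*, every optimal pair satisfies

$$x_{\sim J}=0,\qquad Bx_J=b_I,\qquad \pi_{\sim I}=0,\qquad \pi_IB=c_J.\tag{2.2}$$

A *generalized inverse* of $B$ is any matrix $B^+$ with $BB^+B=B$. Empty sums are zero.

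Let $P^*(\lambda,\mu)$, $D^*(\lambda,\mu)$ and $z(\lambda,\mu)$ be the optimality regions and the optimal value for the rim $(b+\lambda\,\delta b,\ c+\mu\,\delta c)$. The *differential linear programs* are

$$\delta P_\lambda:\ \mathrm{Min}\{\delta c\,x: x\in P^*(\lambda,0)\}\qquad \delta D_\mu:\ \mathrm{Max}\{\pi\,\delta b:\pi\in D^*(0,\mu)\}.$$

Those of [8] are $\delta P=\delta P_0$ and $\delta D=\delta D_0$. Interior solutions of these programs are defined as above, and their optimal partitions are read off as in (2.1). So the active columns and rows are $\sigma(x)$ and ${\sim}\sigma(s)$ for $\delta P_\lambda$, and they are ${\sim}\sigma(d)$ and $\sigma(\pi)$ for $\delta D_\mu$.

## 3. The Optimal Partition after a Rim Change.

We first find the square.

**LEMMA 3.1.** *There are $\theta^*>0$ and affine functions $x(\lambda)=\bar x+\lambda\xi$ and $\pi(\mu)=\bar\pi+\mu\eta$ such that*

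$$x(\lambda)\in P^*(\lambda,\mu)\quad\text{and}\quad\pi(\mu)\in D^*(\lambda,\mu)\qquad\text{for all }\lambda,\mu\in[0,\theta^*].$$

*Proof.* By admissibility and convexity, both programs are feasible at $r+\theta h$ for all small $\theta>0$. There are finitely many bases, so by (A) one of them is optimal along a sequence $\theta_k\downarrow0$. Let $x(\lambda)$ be its primal solution for $b+\lambda\,\delta b$, and let $\pi(\mu)$ be its dual solution for $c+\mu\,\delta c$. These affine functions are feasible at each $\theta_k$, hence at the limit $0$, hence on $[0,\theta_1]$. They are complementary for every $\lambda$ and $\mu$, so we can take $\theta^*=\theta_1$. □

Next we identify the optimality regions.

**LEMMA 3.2.** *Let $\lambda,\mu\in[0,\theta^*)$. If $\mu>0$, then $P^*(\lambda,\mu)$ is the set of optimal solutions of $\delta P_\lambda$. If $\lambda>0$, then $D^*(\lambda,\mu)$ is the set of optimal solutions of $\delta D_\mu$.*

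*Proof.* Let $x$ be feasible for $b+\lambda\,\delta b$, and put

$$g(t)=(c+t\,\delta c)\,(x-x(\lambda)).$$

By Lemma 3.1, this affine function is nonnegative on $[0,\theta^*]$, where it vanishes at $t$ exactly when $x\in P^*(\lambda,t)$. If $g(0)=0$, its slope $\delta c\,(x-x(\lambda))$ must be nonnegative. This shows that $x(\lambda)$ solves $\delta P_\lambda$. Consequently, $x$ solves $\delta P_\lambda$ if, and only if, $g(0)$ and the slope are both zero. Since $g\ge0$ on both sides of $\mu$, this is equivalent to $g(\mu)=0$.

For the dual assertion, apply the same argument to $g(t)=(\pi(\mu)-\pi)(b+t\,\delta b)$, where $\pi$ is feasible for $c+\mu\,\delta c$. □

**THEOREM 3.3 (OPTIMAL PARTITION PERTURBATION).** *Let $P$ and $D$ be feasible, let $h$ be admissible, and let $x^*$ and $\pi^*$ be interior solutions of $\delta P$ and $\delta D$. For any $\theta^*$ as in Lemma 3.1, the following hold for all $\theta\in(0,\theta^*)$.*

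*(1) The rim $r+\theta(\delta b,0)$ has the optimal partition of $\delta D$, and $z(\theta,0)=z(0,0)+\theta\,\pi^*\delta b$.*

*(2) The rim $r+\theta(0,\delta c)$ has the optimal partition of $\delta P$, and $z(0,\theta)=z(0,0)+\theta\,\delta c\,x^*$.*

*(3) The optimal partition for $r+\theta h$ does not depend on $\theta$. Its active columns $J$ are those of $\delta P_\theta$, and its active rows $I$ are those of $\delta D_\theta$. They satisfy $J\supseteq\sigma(x^*)$ and $I\supseteq\sigma(\pi^*)$. For every generalized inverse $B^+$ of $B=A_{IJ}$,*

$$z(\theta,\theta)=z(0,0)+\theta\,(\delta c\,x^*+\pi^*\delta b)+\theta^2\,\delta c_JB^+\delta b_I.$$

*Proof.* (1) By Lemma 3.2, $D^*(\theta,0)$ is the solution set of $\delta D$. Hence the partitions agree, and $z(\theta,0)=\pi^*(b+\theta\,\delta b)$, where $\pi^*b=z(0,0)$.

(2) Likewise, $P^*(0,\theta)$ is the solution set of $\delta P$, and $z(0,\theta)=(c+\theta\,\delta c)x^*$.

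(3) On the open square $(0,\theta^*)^2$, Lemma 3.2 shows that $P^*(\lambda,\mu)$ does not depend on $\mu$ and that $D^*(\lambda,\mu)$ does not depend on $\lambda$. Either region determines the partition, so the partition depends on neither parameter. At $\lambda=\mu=\theta$, the same lemma identifies $J$ and $I$ as stated.

An interior point of $D^*(\theta,\theta)$ lies in $D^*(0,\theta)$, so it is complementary to $x^*\in P^*(0,\theta)$. By (2.1), this gives $\sigma(x^*)\subseteq J$. Symmetrically, $\sigma(\pi^*)\subseteq I$.

Since $z(\lambda,\mu)=(c+\mu\,\delta c)(\bar x+\lambda\xi)$ on the closed square,

$$z(\theta,\theta)=z(\theta,0)+z(0,\theta)-z(0,0)+\theta^2\,\delta c\,\xi.$$

In view of (1) and (2), it remains to evaluate $\delta c\,\xi$. The pair $x(\theta),\pi(\theta)$ satisfies (2.2) for the rim $r+\theta h$ throughout $(0,\theta^*)$. Comparing slopes gives $\xi_{\sim J}=0$, $B\xi_J=\delta b_I$ and $\eta_IB=\delta c_J$. Therefore

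$$\delta c_JB^+\delta b_I=\eta_IBB^+B\,\xi_J=\eta_IB\,\xi_J=\delta c\,\xi.\qquad\square$$

In [8] the products $\delta c\,x^*$ and $\pi^*\delta b$ are restricted to active indices. This makes no difference, since $x^*$ and $\pi^*$ vanish outside both the old and the new active sets. The matrix $B$ in (3) is the new active submatrix, as it is in Greenberg's proof.

Our only departure from his statement is in the description of $J$ and $I$. He asserts that $J=\sigma(x^*)$ and $I=\sigma(\pi^*)$, using $\delta P_0$ and $\delta D_0$ where we use $\delta P_\theta$ and $\delta D_\theta$. The next example shows that a change is necessary.

**Example.** Take

$$\mathrm{Min}\ x_1+x_2:\quad x\ge0,\quad x_1+x_2\ge0,$$

with $\delta b=1$. The optimality regions are $\{(0,0)\}$ and $[0,1]$, so $x^*=(0,0)$ and $\pi^*=1$ for every $\delta c$. For $\theta>0$, the unique primal optimum at $r+\theta h$ is

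$$(\theta,0)\ \text{ if }\delta c=(1,2),\qquad (0,\theta)\ \text{ if }\delta c=(2,1).$$

Thus $J$ is $\{1\}$ in one case and $\{2\}$ in the other, while $\sigma(x^*)$ is empty. In particular, the new partition is not even determined by the original program together with $x^*$ and $\pi^*$. In both cases the value is $\theta+\theta^2$, as Theorem 3.3 gives with $B=[1]$.

The printed clause had the merit of using only data at $r$. We can recover this feature with one more linear program. The idea of following the differential programs by a second auxiliary problem comes from parametric quadratic programming [2, 5]. Put $s^*=Ax^*-b$ and $d^*=c-\pi^*A$, and define

$$\begin{aligned}\delta^2P:\quad \mathrm{Min}\ \delta c\,u:\quad &v=Au-\delta b,\\ &u_j\ge0\ \text{ for } j\notin\sigma(x^*),\qquad u_j=0\ \text{ for } j\in\sigma(d^*),\\ &v_i\ge0\ \text{ for } i\notin\sigma(s^*),\qquad\ v_i=0\ \text{ for } i\in\sigma(\pi^*).\end{aligned}$$

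**COROLLARY 3.4.** *In the setting of Theorem 3.3, $\delta^2P$ is solvable, and its value is the coefficient of $\theta^2$ in (3). Moreover,*

$$\begin{aligned}J&=\sigma(x^*)\cup\{j:u_j>0\text{ in some optimal solution of }\delta^2P\},\\ {\sim}I&=\sigma(s^*)\cup\{i:v_i>0\text{ in some optimal solution of }\delta^2P\}.\end{aligned}$$

*Proof.* Since $\pi^*\in D^*(\theta,0)$, the set $P^*(\theta,0)$ consists of the points that are feasible for $b+\theta\,\delta b$ and complementary to $\pi^*$. Substitute $x=x^*+\theta u$, whose surplus is $s^*+\theta v$, and recall that $d^*x^*=\pi^*s^*=0$. Each $x\in P^*(\theta,0)$ then gives a feasible $u$. Conversely, each feasible $u$ gives $x\in P^*(\theta,0)$ for all sufficiently small $\theta>0$.

By the proof of Lemma 3.2, $x(\theta)$ solves $\delta P_\theta$ and $\bar x$ solves $\delta P$. The value of $\delta P_\theta$ is therefore $\delta c\,x^*+\theta\,\delta c\,\xi$. It follows that $\delta^2P$ attains the minimum $\delta c\,\xi$, and that the substitution preserves optimality in both directions.

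For a fixed optimal $u$ and small $\theta$, the positive components of $(x^*,s^*)$ remain positive in $(x,s)$. Every other component of $(x,s)$ is $\theta$ times the corresponding component of $(u,v)$. The formulas follow, because the solution set of $\delta P_\theta$ is $P^*(\theta,\theta)$ and the partition does not depend on $\theta$. □

In the example, $\delta^2P$ minimizes $\delta c\,u$ subject to $u\ge0$ and $u_1+u_2=1$. It selects the correct column and has value $1$.

## 4. Relation to Compatible Bases.

Let $\rho^*(h)$ be the supremum of those $\theta\ge0$ for which some basis is optimal at both $r$ and $r+\theta h$. Let $\Upsilon(h)$ be the supremum of those $\theta>0$ for which the optimal partition of $r+th$ is constant on $0<t<\theta$. Greenberg compares these ranges by a separate computation of supports [8, Lemma 4.1 and Theorem 4.2]. Here the comparison is immediate.

**THEOREM 4.1 (OPTIMAL PARTITION RANGE).** *If $P$ and $D$ are feasible and $h$ is admissible, then $\Upsilon(h)\ge\rho^*(h)>0$.*

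*Proof.* The basis found in Lemma 3.1 shows that $\rho^*(h)>0$. Any basis that is optimal at $r$ and at $r+\theta'h$, with $\theta'>0$, has feasible primal and dual solutions on $[0,\theta']$. These satisfy Lemma 3.1 with $\theta^*=\theta'$, so Theorem 3.3(3) gives $\Upsilon(h)\ge\theta'$. □

## 5. Summary.

For a solvable linear program and an admissible direction, we have shown the following.

- One basis is optimal on a square of independent changes in $b$ and $c$. Comparison with its solutions identifies the perturbed optimality regions, and with them the partitions and the value formulas.
- After a small simultaneous change, the supports $\sigma(x^*)$ and $\sigma(\pi^*)$ are contained in the new active sets, but need not equal or determine them. The new partition is given by $\delta P_\theta$ and $\delta D_\theta$, or, without a step size, by $\delta^2P$.
- Any compatible basis supplies such a square, so the new partition persists on the interior of that basis's range.

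## REFERENCES

[1] I. ADLER AND R. MONTEIRO, *A geometric view of parametric linear programming*, Algorithmica, 8 (1992), pp. 161–176.

[2] A. BERKELAAR, C. ROOS, AND T. TERLAKY, *The optimal set and optimal partition approach to linear and quadratic programming*, in Advances in Sensitivity Analysis and Parametric Programming, T. Gal and H. Greenberg, eds., Kluwer, Boston, MA, 1997, ch. 6.

[3] D. BERTSIMAS AND J. TSITSIKLIS, *Introduction to Linear Optimization*, Athena Scientific, Belmont, MA, 1997.

[4] A. GHAFFARI-HADIGHEH, H. GHAFFARI-HADIGHEH, AND T. TERLAKY, *Bi-parametric optimal partition invariancy sensitivity analysis in linear optimization*, Central European Journal of Operations Research, 16 (2008), pp. 215–238.

[5] A. GHAFFARI HADIGHEH, O. ROMANKO, AND T. TERLAKY, *Sensitivity analysis in convex quadratic optimization: Simultaneous perturbation of the objective and right-hand-side vectors*, Algorithmic Operations Research, 2 (2007), pp. 94–111.

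[6] A. GOLDMAN AND A. TUCKER, *Theory of linear programming*, in Linear Inequalities and Related Systems, H. Kuhn and A. Tucker, eds., Princeton University Press, Princeton, NJ, 1956, pp. 53–97.

[7] H. GREENBERG, *An analysis of degeneracy*, Naval Research Logistics Quarterly, 33 (1986), pp. 635–655.

[8] H. GREENBERG, *Rim sensitivity analysis from an interior solution*, manuscript, Mathematics Department, University of Colorado at Denver.

[9] H. GREENBERG, *Simultaneous primal-dual right-hand-side sensitivity analysis from a strictly complementary solution of a linear program*, SIAM Journal on Optimization, 10 (2000), pp. 427–442.

[10] B. JANSEN, C. ROOS, AND T. TERLAKY, *An interior point approach to postoptimal and parametric analysis in linear programming*, Report 92-21, Delft University of Technology, 1992.

[11] O. MANGASARIAN AND R. MEYER, *Nonlinear perturbation of linear programs*, SIAM Journal on Control and Optimization, 17 (1979), pp. 745–752.

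[12] H. MILLS, *Marginal values of matrix games and linear programs*, in Linear Inequalities and Related Systems, H. Kuhn and A. Tucker, eds., Princeton University Press, Princeton, NJ, 1956, pp. 183–193.

[13] C. ROOS, T. TERLAKY, AND J.-PH. VIAL, *Interior Point Methods for Linear Optimization*, revised ed., Springer, New York, 2005.
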